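# Which Global Minima SGD Can Reach Without a Loss Spike in Over-parameterized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how stochastic gradient descent (SGD), with no injected noise, travels along the global minima of a smooth least-squares problem while its loss stays below a small level $h$. We work on compact sets of minima where the sample gradients are linearly independent and do not split into two orthogonal groups. The batch size $B$ is smaller than the sample size, and the learning rates are bounded and may be adaptive.

The expected distance travelled is at most of order $h$ times one plus the total variation of the learning rate, except possibly when $B=1$ and the sample gradients have equal norms. Under constant or monotone learning rates, a change of minimum therefore requires a loss spike. For other schedules we determine the reachable minima as $h\to0$ with the accumulated loss bounded. Slowly varying schedules reach exactly one curve, which is fixed by the batch size. Arbitrary schedules reach, up to closure, exactly the set generated by an explicit field of cones. These sets increase with the batch size, and the increase can be strict.

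## 1 Introduction

An over-parameterized model has a continuum of global minima, and training has to pick one of them. Wu, Ma and E [19] asked which minima are accessible to SGD with given hyper-parameters. In their motivating experiment, SGD is started next to a minimum found by gradient descent (GD). The loss bursts, and SGD settles at a different minimum. They explained the departure by linear stability in mean square, and argued that the learning rate and the batch size act differently.

Linear stability is now well understood. The mean-square threshold is known exactly [14, 16], and for single-sample SGD a Lyapunov exponent identifies the possible limits [5]. These results say whether SGD can stay at a minimum, but not where it can go from there. Theories of motion along the minima [3, 12] need noise that persists at zero loss, whereas mini-batch noise vanishes there. Descriptions of SGD at the edge of stability rely on small gradient noise [13] or on a moment closure [17].

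This leaves a basic question. Starting near one minimum, which other minima can SGD reach without giving up its fit to the data, and how does the answer depend on the two hyper-parameters?

We answer this question for the nonlinear iteration, on compact sets of regular minima (Definition 1), for every batch size $1\le B<n$ and bounded learning rates. As the ceiling on the loss tends to zero, there are three regimes.

| Learning-rate schedule | Reachable minima | Further condition |
|---|---|---|
| Bounded total variation | The starting point only (Theorem 1) | $B\ge2$, or unequal gradient norms |
| Slowly varying | One curve, fixed by $B$ (Theorem 2) | Bounded accumulated loss |
| Arbitrary | The reachable set of a cone field that grows with $B$ (Theorem 3) | Bounded accumulated loss |

The first line shows that a burst of the kind observed in [19] cannot be avoided by a monotone warm-up, however gentle. The second gives the mean-square threshold an exact meaning for individual trajectories: it is the learning rate at which the motion takes place. The third shows that learning-rate schedules can make a larger batch imitate a smaller one, while the converse can fail.

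Section 2 explains the mechanism on a toy model. Section 3 states the theorems, and Section 4 applies them to two network models. The proofs are in the appendices.

## 2 The Mechanism of Motion

This section is only an illustration. Take two scalar parameters $(y,v)$ and sample losses $\frac12a_i(y)v^2$ with $a_i>0$. The minima form the line $v=0$, and single-sample SGD reads

$$v_{t+1}=(1-\eta_ta_{\xi_t})v_t,\qquad y_{t+1}=y_t-\tfrac12\eta_ta'_{\xi_t}v_t^2 .$$

Let $a$ and $s$ be the mean and standard deviation of the $a_i$. These are the sharpness and the non-uniformity of [19]. Conditionally on the past,

$$\mathbb E[v_{t+1}^2-v_t^2]=(a^2+s^2)\,\eta_t(\eta_t-\eta_*)\,v_t^2,\qquad \eta_*=\frac{2a}{a^2+s^2}.\tag{1}$$

**A constant learning rate.** To move $y$, the sum $\sum\eta_tv_t^2$ must grow while $v_t$ stays small. If $\eta$ is away from $\eta_*$, summing (1) bounds this sum in mean by a multiple of the ceiling on $v_t^2$. At $\eta=\eta_*$ the process $v_t^2$ is a martingale. By Jensen's inequality $|v_t|$ then contracts in mean, unless $|1-\eta_*a_i|=1$ for all $i$. Outside that case, no fixed rate keeps the oscillation both alive and small.

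**A varying learning rate.** If $\eta_t$ changes slowly, we can multiply (1) by $\eta_t-\eta_*$ and the left side still nearly telescopes. Hence $\sum\eta_t(\eta_t-\eta_*)^2v_t^2$ is small, and all the motion occurs near $\eta_*$. If $\eta_t$ is arbitrary, only the unweighted sum of (1) is constrained. In higher dimension $v_t^2$ becomes the matrix $v_tv_t^\top$. The first constraint then singles out one ray of matrices, and the second leaves a cone.

## 3 Accessibility Analysis

Let $r_1,\dots,r_n\in C^\infty(\mathbb R^d)$ be the residuals, with $n\ge2$. Put

$$f=\frac1{2n}\sum_{i=1}^nr_i^2,\qquad f_\xi=\frac1{2B}\sum_{i\in\xi}r_i^2,\qquad x_{t+1}=x_t-\eta_t\nabla f_{\xi_t}(x_t),$$

where $1\le B<n$. A *schedule* chooses $\eta_t$ from the past and from auxiliary randomness. The batch $\xi_t$ is then drawn uniformly among the $B$-subsets of $\{1,\dots,n\}$, independently of the past and of $\eta_t$.

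Write $g_i=\nabla r_i$. Let $J$ be the matrix with rows $g_i^\top$, and let $K=JJ^\top$.

**Definition 1** (Regular minimum). A point $y$ with $f(y)=0$ is *regular* if $K(y)$ is invertible and the graph on $\{1,\dots,n\}$ with edges $\{i,k\}$ for $K_{ik}(y)\ne0$ is connected.

The regular minima form a manifold $M$ with normal spaces $N_y=\operatorname{span}\{g_i(y)\}$. Let $P_y$ be the orthogonal projection onto the tangent space, and let $\pi$ be the nearest-point projection onto $M$. Near $M$ we write $x_t=y_t+v_t$ with $y_t=\pi(x_t)$. On $M$ we put $H=\nabla^2f$ and $H_\xi=\nabla^2f_\xi=\frac1B\sum_{i\in\xi}g_ig_i^\top$.

Fix a compact set $\Omega\subset M$, a bound $\eta_+$ and a budget $\bar\tau$. Schedules take values in $[0,\eta_+]$. A run starts in a fixed small tubular neighborhood of $\Omega$, with $y_0\in\Omega$ and $f(x_0)\le h$.

**Definition 2** (Accumulated loss and stopping times). Set

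$$\tau_t=\sum_{s<t}\eta_sf(x_s),\qquad \zeta=\inf\{t:f(x_t)>h\text{ or }y_t\notin\Omega\},\qquad \bar\zeta=\zeta\wedge\inf\{t:\tau_t>\bar\tau\}.$$

Throughout, $h$ is sufficiently small. The threshold for $h$ and the positive constants $c,C$ may depend on the residuals, $B$, $\Omega$, $\eta_+$ and $\bar\tau$. They do not depend on $h$ or on the schedule.

### 3.1 Schedules of bounded variation

**Theorem 1.** *Suppose that $B\ge2$, or that $B=1$ and $\Omega$ contains no point where $|g_1|=\dots=|g_n|$. Then every schedule satisfies*

$$\mathbb E\sum_{t<\zeta}|y_{t+1}-y_t|\le Ch\Big(1+\mathbb E\sum_{t<\zeta}|\eta_{t+1}-\eta_t|\Big).$$

The proof is in Appendix B. Neither the number of iterations nor the accumulated loss is restricted. For a constant or monotone schedule, the probability of travelling a distance $\ell$ inside $\Omega$ before the loss exceeds $h$ is thus at most $Ch/\ell$.

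### 3.2 Slowly varying schedules

Let $\mathrm{Sym}(N_y)$ be the space of symmetric matrices supported on $N_y$, with the trace inner product. On this space define

$$\mathcal C\Sigma=H\Sigma+\Sigma H,\qquad \mathcal D\Sigma=\mathbb E_\xi[H_\xi\Sigma H_\xi],\qquad \mathcal T_y(\Sigma)=-\tfrac12P_y\nabla^3f(y)[\Sigma].$$

Here $\nabla^3f[\Sigma]$ has coordinates $\sum_{j,k}\partial_{ijk}f\,\Sigma_{jk}$. The operators $\mathcal C$ and $\mathcal D$ are self-adjoint, and $\mathcal C$ is positive definite. Only $\mathcal D$ depends on $B$. The mean-square threshold of [16] is given by

$$\frac1{\eta_*(y)}=\max_{\Sigma\ne0}\frac{\langle\Sigma,\mathcal D\Sigma\rangle}{\langle\Sigma,\mathcal C\Sigma\rangle}.$$

Lemma 1 in Appendix A shows that the kernel of $\mathcal C-\eta_*\mathcal D$ is spanned by one matrix $\Sigma_*(y)$, which is positive definite on $N_y$. We normalize it by $\operatorname{tr}(H\Sigma_*)=2$.

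**Definition 3** (Selection field). The selection field of batch size $B$ is $V_B(y)=\mathcal T_y(\Sigma_*(y))$.

**Theorem 2.** *Let $\Gamma:[0,\bar\tau]\to\Omega$ solve $\Gamma'=V_B(\Gamma)$ with $\Gamma(0)=y_0$.*

*(a) For any schedule, put $W=\mathbb E\sum_{t<\bar\zeta}|\eta_{t+1}-\eta_t|f(x_t)$. Then*

$$\mathbb E\sup_{t<\bar\zeta}|x_t-\Gamma(\tau_t)|\le C(\sqrt h+W)^{1/2},$$

$$\mathbb E\sum_{t<\bar\zeta}\big(\eta_t-\eta_*(y_t)\big)^2\eta_tf(x_t)\le C(\sqrt h+W).\tag{2}$$

*(b) Suppose that $\Gamma$ lies in the interior of $\Omega$ relative to $M$, that $\eta_+$ is large enough, and that $0<|v_0|\le h$. There is a schedule with $|\eta_{t+1}-\eta_t|\le Ch\eta_t$ for which $\mathbb P(\bar\zeta<\zeta)\to1$ as $h\to0$. By (a), this run follows the whole of $\Gamma$.*

The proof is in Appendix C. If $|\eta_{t+1}-\eta_t|\le\delta\eta_t$, then $W\le C\delta$. All slowly varying schedules therefore follow the same curve, and the accumulated loss gives the position on it.

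### 3.3 Arbitrary schedules

For a symmetric $n\times n$ matrix $Z$, define the tangent vector

$$L_y(Z)=\mathcal T_y\big(\mathcal C^{-1}(J^\top ZJ)\big).$$

This map does not depend on $B$. The batch size enters through the convex cone

$$\mathcal P_B=\{Z\succeq0:\ Z\succeq\theta_B\operatorname{diag}Z\},\qquad\theta_B=\frac{n-B}{n-1},$$

where $\operatorname{diag}Z$ is the diagonal part of $Z$.

**Definition 4** (Accessible set). The set $\mathcal A_B(y_0)$ consists of the points of $M$ obtained from $y_0$ by following finitely many of the vector fields $y\mapsto L_y(Z)$, $Z\in\mathcal P_B$, each for a nonnegative time.

**Theorem 3.** *(a) Every schedule satisfies*

$$\mathbb E\sup_{t<\bar\zeta}\operatorname{dist}\big(x_t,\mathcal A_B(y_0)\big)\le C\sqrt h .$$

*(b) Let $z\in\mathcal A_B(y_0)$ and $\gamma>0$. There are $\Omega,\eta_+,\bar\tau,C$ with the following property. For all small $h$ and $0<|v_0|\le h$, some schedule of expected total variation at most $C/h$ gives, with probability at least $1-\gamma$, a run that has $\bar\zeta=\infty$ and converges to a global minimum within $\gamma$ of $z$.*

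The proof is in Appendix D.

### 3.4 Some Remarks

**What each hyper-parameter controls.** The next statement is proved in Appendix E.

**Proposition 1.** *The cones satisfy $\mathcal P_1\subsetneq\dots\subsetneq\mathcal P_{n-1}$, so the sets $\mathcal A_B(y_0)$ increase with $B$. If $\mathcal T_y$ is injective, the cones $L_y(\mathcal P_B)$ are strictly nested, and the vectors $V_1(y),\dots,V_{n-1}(y)$ are nonzero and pairwise non-parallel.*

At such a minimum, no slowly varying rescaling of the learning rate makes one batch size follow the curve of another. This includes keeping $\eta/B$ fixed, as suggested in [10].

**Optimality of Theorem 1.** By Theorem 3(b), total variation of order $1/h$ suffices to travel a fixed distance whenever $\mathcal A_B(y_0)\ne\{y_0\}$. Under its hypothesis, Theorem 1 shows that this order is also necessary.

Deterministic iterations behave differently. In the one-sample critical regime of [15], GD with a constant rate covers a distance of order $\sqrt h$ at loss $O(h)$. In the case that Theorem 1 excludes, all linearized steps at $\eta_*$ are reflections, so the amplitude has no multiplicative noise there either.

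**The meaning of the mean-square threshold.** Under the hypothesis of Theorem 1, its proof shows that the linearized dynamics still contracts in first moment slightly above $\eta_*$. So $\eta_*$ is not the rate at which a typical small perturbation begins to grow. Nevertheless, (2) shows that a slowly varying schedule accumulates its loss, and hence its displacement, at this rate.

## 4 Examples

Both propositions below are proved in Appendix E.

### 4.1 Different batch sizes give different directions in two-layer networks

Let $r_i=\sum_{j=1}^ma_j\sigma(w_j\cdot X_i)-b_i$, with both layers trained.

**Proposition 2.** *Suppose that $\sigma$ is real analytic and nonconstant, the inputs $X_i$ are linearly independent, and $m\ge n^2+n$. Outside the zero set of a nonzero analytic function of the parameters, which does not depend on the labels, every zero-loss point $y$ is regular and $\mathcal T_y$ is injective.*

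### 4.2 The accessible sets of a diagonal linear network

Let $x=(u,w)\in\mathbb R^{2D}$ and $r=X\beta-b$, where $\beta_j=(u_j^2-w_j^2)/2$. Write $X^j\in\mathbb R^n$ for the columns of $X$. For $u,w>0$ put $\alpha_j=u_jw_j$ and $\psi_j=\log(u_j/w_j)$. The scales $\alpha_j$ govern the implicit regularizer of this model [8, 18].

**Proposition 3.** *Suppose that $X$ has positive entries and that the matrices $X^j(X^j)^\top$ span the symmetric $n\times n$ matrices. Then all minima with $u,w>0$ are regular, and $(\log\alpha,\ \psi\bmod\operatorname{range}X^\top)$ are global coordinates on them. If $y_0$ has coordinates $(\log\alpha^0,\psi^0)$, then $\mathcal A_B(y_0)$ is given by*

$$\log\alpha_j=\log\alpha_j^0-(X^j)^\top ZX^j\quad(Z\in\mathcal P_B),\qquad\psi\equiv\psi^0 .$$

*These sets are closed in $M$ and strictly increasing in $B$. Their dimension is $n$ for $B=1$ and $n(n+1)/2$ for $B\ge2$.*

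In this model, each increase of the batch size opens up minima that were not reachable in the sense of Theorem 3 by any schedule at the smaller size.

## 5 Related Work and Discussion

**Stability.** Ma and Ying [14] and Mulayoff and Michaeli [16] completed the mean-square analysis begun in [19]. The threshold $\eta_*$ and the existence of a positive semidefinite critical matrix are from [16]. Chemnitz and Engel [5] characterized the support of the limit of single-sample SGD at a constant rate and a random initialization. Our results concern the passage from one minimum to another.

**Motion along the minima.** Blanc et al. [3] and Li, Wang and Arora [12] derived the drift caused by persistent noise at a small learning rate. The map $L_y$ is their drift as a function of the noise covariance. Theorem 3 identifies the covariances that SGD can produce by itself.

For GD, drift caused by oscillation is studied in [2, 6, 7, 15], and $V_B$ can be viewed as a mini-batch counterpart of the central flow of [6]. Schmid and Murray [17] derive mean and covariance equations for SGD under a Gaussian closure. At an interpolating minimum, their stationary covariance equation formally leads to $\Sigma_*$. Liao et al. [13] prove a coupling theorem on a finite window, under an eigengap and small gradient noise. Agarwala and Pennington [1] study a stochastic edge of stability in high dimension, and Gess and Heydecker [9] analyze spikes by large deviations. We know of no earlier bound like Theorem 1, or characterization over schedules like Theorems 2 and 3.

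**Methods.** Lemma 3 below is a non-stationary form of the fluctuation–dissipation relations of Yaida [20], used in the manner of perturbed test functions [11]. Gaps between moment growth rates are a classical theme for random matrix products [4]. The decrease of $\alpha_j$ by squared gradients is due to Even et al. [8].

**Limitations.** Our constants depend on the model and may be large in high dimension. The schedules in Theorems 2(b) and 3(b) are existence constructions, and we give no bound on their running time. We do not describe where SGD lands after a large spike.

## 6 Conclusion

Near regular minima, the batch size determines the directions in which SGD can move at small loss. The variability of the learning rate determines how many of them can be used. Bounded variation allows none, outside one exceptional case. With bounded accumulated loss, slow variation allows one direction and arbitrary variation allows a cone. Under the hypothesis of Theorem 1, any substantial change of minimum at a constant or monotone rate must pass through a spike, so describing individual spikes is the natural next problem.

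## References

[1] A. Agarwala, J. Pennington. High dimensional analysis reveals conservative sharpening and a stochastic edge of stability. arXiv:2404.19261.

[2] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.

[3] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[4] P. Bougerol, J. Lacroix. *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, 1985.

[5] D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.

[6] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.

[7] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.

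[8] M. Even, S. Pesme, S. Gunasekar, N. Flammarion. (S)GD over diagonal linear networks: implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982.

[9] B. Gess, D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079.

[10] S. Jastrzębski et al. Three factors influencing minima in SGD. arXiv:1711.04623.

[11] H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[12] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[13] F. Liao, A. Kolomvaki, A. Kyrillidis. SGD at the edge of stability: the stochastic sharpness gap. arXiv:2604.21016.

[14] C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS, 2021.

[15] L. E. MacDonald et al. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. arXiv:2510.17506.

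[16] R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.

[17] C. Schmid, J. M. Murray. Stochastic learning flow: moment equations for stochastic gradient descent at finite step size. arXiv:2611.00473.

[18] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

[19] L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. NeurIPS, 2018.

[20] S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. ICLR, 2019.

## A Basic Estimates

In the tubular neighborhood, $f(y+v)=\frac12v^\top Hv+O(|v|^3)$, so $f$ is comparable to $|v|^2$. Steps before $\zeta$ have length $O(\sqrt h)$. All quantities are therefore defined up to and including time $\zeta$, over a slightly larger compact subset of $M$. Primes denote values after one step, and $\mathbb E_\xi$ averages over the current batch.

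**Lemma 1.** *For $y\in M$, the matrices $H_\xi$ have no common invariant subspace in $N_y$ other than $0$ and $N_y$. The kernel of $\mathcal C-\eta_*\mathcal D$ is spanned by a matrix $\Sigma_*\succ0$. Moreover $\mathcal D\Sigma_*\succ0$, and $\eta_*$ and $\Sigma_*$ are smooth in $y$.*

*Proof.* Since $B<n$, differences of the $H_\xi$ give all $g_ig_i^\top-g_kg_k^\top$, and their mean is $H$. So the $H_\xi$ have the same span as the $g_ig_i^\top$. A nonzero invariant subspace of $N_y$ therefore contains some $g_i$. By connectedness it contains all of them.

The operator $\mathcal C-\eta_*\mathcal D$ is positive semidefinite with nonzero kernel. Let $\Sigma=\Sigma_+-\Sigma_-$ be a kernel element, split into positive and negative parts. Replacing $\Sigma$ by $\Sigma_++\Sigma_-$ preserves $\langle\Sigma,\mathcal C\Sigma\rangle=2\operatorname{tr}(H\Sigma^2)$. It increases $\langle\Sigma,\mathcal D\Sigma\rangle$ by $4\langle\Sigma_+,\mathcal D\Sigma_-\rangle\ge0$. Hence $\Sigma_+$ and $\Sigma_-$ both lie in the kernel.

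If $S\succeq0$ lies in the kernel and $Su=0$, then

$$0=u^\top(\mathcal CS)u=\eta_*\mathbb E_\xi|S^{1/2}H_\xi u|^2 .$$

So $\ker S\cap N_y$ is invariant, and $S$ is zero or positive definite. Thus every nonzero kernel element is definite. The kernel then has no nonzero traceless element, so it is one-dimensional.

Finally, $\mathcal D\Sigma_*\succeq H\Sigma_*H\succ0$. Smoothness follows because the eigenvalue is simple. ∎

**Lemma 2.** *Uniformly for $y\in\Omega$, $\eta\in[0,\eta_+]$ and small $v\in N_y$,*

$$v'=(I-\eta H_\xi)v+O(\eta|v|^2),\qquad y'-y=O(\eta|v|^2),\qquad\mathbb E_\xi[y'-y]=\eta\mathcal T_y(vv^\top)+O(\eta|v|^3).$$

*Proof.* Put $x=y+v$ and

$$G=\nabla f_\xi(x)=H_\xi v+\tfrac12\nabla^3f_\xi(y)[vv^\top]+O(|v|^3).$$

We have $D\pi(y+w)=P_y+D^2\pi(y)[w,\cdot]+O(|w|^2)$. The form $D^2\pi(y)$ vanishes on $N_y\times N_y$, because $\pi(y+w)=y$ for small normal $w$.

For $0\le s\le\eta$, the vectors $G$ and $v-sG$ are $O(|v|)$ and lie within $O(|v|^2)$ of $N_y$. Hence $D\pi(x-sG)G=P_yG+O(|v|^3)$. Integrating in $s$ gives $y'-y=-\eta P_yG+O(\eta|v|^3)$. The claims follow from $P_yH_\xi=0$ and $v'=v-\eta G-(y'-y)$. ∎

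By the definition of $\bar\zeta$,

$$\sum_{s<\bar\zeta}\eta_s|v_s|^2\le C,\qquad\sum_{s<\bar\zeta}\eta_s|v_s|^3\le C\sqrt h,\qquad\sum_{s<\bar\zeta}(\eta_s|v_s|^2)^2\le Ch.\tag{3}$$

Write $O_1(\epsilon)$ for a process whose supremum in norm over $t\le\bar\zeta$ has expectation at most $C\epsilon$. By (3) and Doob's inequality, a martingale started at zero with increments $O(\eta_s|v_s|^2)$ is $O_1(\sqrt h)$. Lemma 2 therefore gives

$$y_t=y_0+\sum_{s<t}\eta_s\mathcal T_{y_s}(v_sv_s^\top)+O_1(\sqrt h).\tag{4}$$

**Lemma 3.** *Let $Q(y,\eta)\in\mathrm{Sym}(N_y)$ be smooth. With all matrices evaluated at $(y_s,\eta_s)$,*

$$\sum_{s<t}\eta_s\,v_s^\top\big[(\mathcal C-\eta_s\mathcal D)Q\big]v_s=O_1(\sqrt h+W).$$

*If $Q$ does not depend on $\eta$, the term $W$ can be omitted.*

*Proof.* Put $\Phi_s=v_s^\top Q(y_s,\eta_s)v_s$ and $A_s=I-\eta_sH_{\xi_s}$. By Lemma 2,

$$\Phi_{s+1}-\Phi_s=v_s^\top(A_sQA_s-Q)v_s+O(\eta_s|v_s|^3)+O(|\eta_{s+1}-\eta_s||v_s|^2).$$

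The last term is absent if $Q$ does not depend on $\eta$. The first term is $O(\eta_s|v_s|^2)$ and has conditional mean $-\eta_sv_s^\top[(\mathcal C-\eta_s\mathcal D)Q]v_s$. Sum over $s<t$, and use $|\Phi_t|\le Ch$, (3) and the martingale bound. ∎

**Lemma 4.** *There are $0<\eta_c<\eta_e$ such that the following hold before $\zeta$. These two numbers, and the constants in (i) and (ii), do not depend on $\eta_+$.*

*(i) If $\eta\le\eta_c$, then $|v'|\ge|v|/2$ and $\mathbb E_\xi|v'|^m\le(1-c\eta)|v|^m$ for $m=2,4$. A stretch of such steps started at $v\neq0$ has $\mathbb E\sum\eta_t|v_t|^2\le C|v|^2$. It reaches amplitude $2|v|$ with probability at most $e^{-c/|v|}$.*

*(ii) If $\eta\in[\eta_e,\eta_e+1]$, then $\mathbb E_\xi|v'|^2\ge(1+c)|v|^2$. Almost surely, a stretch of such steps started at $v\ne0$ does not last forever without reaching $\zeta$.*

*(iii) If $v\ne0$, then for each batch at most one $\eta\in[0,\eta_+]$ gives $v'=0$.*

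*Proof.* Write $A=I-\eta H_\xi$.

(i) Choose $\eta_c$ with $\eta_c\|H_\xi\|\le1/4$ on $\Omega$. Then $|Av|\ge\frac34|v|$ and $|Av|^m\le|v|^m-\eta|v|^{m-2}v^\top H_\xi v$. Averaging and applying Lemma 2 gives the one-step bounds, and summing gives the bound on $\mathbb E\sum\eta_t|v_t|^2$.

Since $|v'|\le|v|+C\eta|v|^2$, doubling the amplitude requires $\sum\eta_t\ge c/|v|$. Now apply the maximal inequality to the nonnegative supermartingale $|v_t|^2\exp(c\sum_{s<t}\eta_s)$.

(ii) Choose $\eta_e$ with $\eta_e\lambda\ge3$ for every nonzero eigenvalue $\lambda$ of every $H_\xi$ on $\Omega$. This is possible because $\lambda\ge\lambda_{\min}(K)/B$. Then $|Av|^2\ge|v|^2+\eta v^\top H_\xi v$. With Lemma 2, this gives the first claim. It also shows that $\log|v_t|$ has bounded increments with conditional mean at least $c$. The martingale law of large numbers gives the second claim.

(iii) Write $G=\nabla f_\xi(x)=J(x)^\top u$, so that $|u|\le C|G|$. If $G=0$, then $x'=x\notin M$. Otherwise $\eta\mapsto u\cdot r(x-\eta G)$ has derivative $-|G|^2+O(|G|^3)<0$, so it has at most one zero. ∎

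## B Proof of Theorem 1

**Step 1: the first moment contracts at the threshold.** Put $A_\xi=I-\eta_*(y)H_\xi(y)$ and $\|v\|_y=|\Sigma_*(y)^{1/2}v|$. For independent batches, let

$$m_k(y,v)=\mathbb E\|A_{\xi_k}\cdots A_{\xi_1}v\|_y .$$

Since $\mathbb E_\xi A_\xi\Sigma_*A_\xi=\Sigma_*$, the squared norms form a martingale. Thus $m_k$ is nonincreasing in $k$. Also $m_k=m_0$ only if every product of length $k$ preserves $\|v\|_y$.

Suppose that $m_k(y,v)=m_0(y,v)$ for all $k$, for some $y\in\Omega$ and $0\ne v\in N_y$. The vectors of $N_y$ with a bounded orbit under all products form an invariant subspace containing $v$. By Lemma 1 this subspace is $N_y$. So each symmetric matrix $A_\xi$ has bounded powers, and $A_\xi^2\preceq I$.

Now $\operatorname{tr}\Sigma_*=\mathbb E_\xi\operatorname{tr}(\Sigma_*A_\xi^2)$ and $\Sigma_*\succ0$ force $A_\xi^2=I$ for all $\xi$. Every nonzero eigenvalue of $H_\xi$ therefore equals $2/\eta_*$. These are the eigenvalues of $K_{\xi\xi}/B$, so every $B\times B$ principal submatrix of $K$ equals $(2B/\eta_*)I$. If $B\ge2$, then $K$ is diagonal, which contradicts connectedness. If $B=1$, then all $|g_i|$ are equal, which was excluded.

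By continuity, monotonicity in $k$ and compactness, there is a single $k$ such that $m_k(y,v)\le m_0(y,v)-c|v|$ for all $y\in\Omega$ and $v\in N_y$.

**Step 2: one norm works for all smaller rates.** Let $\varphi=\sum_{j<k}m_j$. This is a seminorm in $v\in\mathbb R^d$. Since $\Sigma_*^{1/2}$ is smooth, $|\varphi(y',v)-\varphi(y,v)|\le C|y'-y||v|$. For $v\in N_y$,

$$\mathbb E_\xi\varphi(y,A_\xi v)=\varphi(y,v)+m_k-m_0\le\varphi(y,v)-c|v|.$$

The same bound holds, with a smaller $c$, at the rate $\eta_*+\kappa$ for some fixed $\kappa>0$. The function $\eta\mapsto\mathbb E_\xi\varphi(y,(I-\eta H_\xi)v)$ is convex and equals $\varphi(y,v)$ at zero. Together with Lemma 2, this gives

$$\mathbb E_\xi\varphi(y',v')\le\varphi(y,v)-c\eta|v|\qquad\text{for }0\le\eta\le\eta_*(y)+\kappa.\tag{5}$$

For $\eta\ge\eta_*(y)+\kappa/2$, Lemmas 1 and 2 give

$$\mathbb E_\xi\|v'\|_{y'}^2-\|v\|_y^2=\eta(\eta-\eta_*)\,v^\top(\mathcal D\Sigma_*)v+O(\eta|v|^3)\ge c\eta|v|^2.\tag{6}$$

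**Step 3: the two ranges overlap.** Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\kappa/2]$ and $1$ on $[\kappa,\infty)$. Put $\chi_t=\chi(\eta_t-\eta_*(y_t))$ and

$$F_t=\chi_t\|v_t\|_{y_t}^2-\sqrt h\,(1-\chi_t)\,\varphi(y_t,v_t).$$

Then $|F_t|\le Ch$ for $t\le\zeta$.

Let $t<\zeta$. With $\chi_t$ held fixed, the conditional mean increment of $F$ is at least $c\eta_t|v_t|^2$, by (5), (6) and $|v_t|\le C\sqrt h$. Replacing $\chi_t$ by $\chi_{t+1}$ changes the result by at most $Ch(|\eta_{t+1}-\eta_t|+\eta_t|v_t|^2)$. For small $h$ the second part is absorbed. Summing up to $T\wedge\zeta$ gives

$$c\,\mathbb E\sum_{t<T\wedge\zeta}\eta_t|v_t|^2\le Ch+Ch\,\mathbb E\sum_{t<T\wedge\zeta}|\eta_{t+1}-\eta_t|.$$

Let $T\to\infty$ and use $|y_{t+1}-y_t|\le C\eta_t|v_t|^2$. ∎

## C Proof of Theorem 2

**Part (a).** Take $Q=(\eta-\eta_*)\Sigma_*$ in Lemma 3. Then $(\mathcal C-\eta\mathcal D)Q=-(\eta-\eta_*)^2\mathcal D\Sigma_*$. Since $\mathcal D\Sigma_*\succ0$, this proves (2).

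For each coordinate $k$, define $F_k(y)\in\mathrm{Sym}(N_y)$ by

$$\langle F_k,\Sigma\rangle=\Big[\mathcal T_y(\Sigma)-\tfrac12\operatorname{tr}(H\Sigma)\,V_B(y)\Big]_k .$$

Then $F_k\perp\Sigma_*$. By Lemma 1 and self-adjointness, $F_k=(\mathcal C-\eta_*\mathcal D)Q_k$ for a smooth $Q_k(y)$. Hence

$$F_k=(\mathcal C-\eta\mathcal D)Q_k+(\eta-\eta_*)\mathcal DQ_k .$$

Apply Lemma 3 to the first term. Apply Cauchy–Schwarz with (2) and (3) to the second. This gives $\sum_{s<t}\eta_sv_s^\top F_kv_s=O_1((\sqrt h+W)^{1/2})$.

Substituting in (4) and using $\frac12v^\top Hv=f+O(|v|^3)$, we obtain

$$y_t=y_0+\sum_{s<t}(\tau_{s+1}-\tau_s)V_B(y_s)+O_1\big((\sqrt h+W)^{1/2}\big).$$

For $t<\bar\zeta$, the points $\Gamma(\tau_t)$ satisfy the same recursion with total error $O(h)$. The field $V_B$ is Lipschitz on $\Omega$, so the discrete Gronwall inequality and $|v_t|\le C\sqrt h$ finish the proof.

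**Part (b).** Take $\eta_+\ge\eta_e+1$. Start from $\bar\eta_0=\eta_c/2$. Obtain $\bar\eta_{t+1}$ from $\bar\eta_t$ by adding $h$ if $f(x_{t+1})\le e^{-1/h^2}$ and subtracting $h$ otherwise, and then clipping to $[\eta_c/2,\eta_e]$. Set $\eta_t=\bar\eta_t+hU_t$, with independent $U_t$ uniform on $[0,1]$. Then $|\eta_{t+1}-\eta_t|\le2h\le Ch\eta_t$. By Lemma 4(iii), almost surely $v_t\ne0$ for $t\le\zeta$.

First, $\bar\zeta<\infty$ almost surely. Otherwise $\sum f(x_t)<\infty$, so $\bar\eta_t=\eta_e$ for all large $t$, which contradicts Lemma 4(ii).

Second, the loss is unlikely to exceed $h$. If $t<\bar\zeta$ and $\bar\eta_t>\eta_c/2$, the loss was at most $e^{-1/h^2}$ within the last $C/h$ steps. It grows by at most a constant factor per step, so

$$f(x_t)\le C^{C/h}e^{-1/h^2}\le h^3 .$$

At such a step, $\mathbb E_\xi|v_{t+1}|^4\le|v_t|^4+Ch^3\eta_tf(x_t)$. At every other step, $\mathbb E_\xi|v_{t+1}|^4\le|v_t|^4$ by Lemma 4(i). Therefore $\mathbb E|v_{\bar\zeta}|^4\le h^4+Ch^3$, and $\mathbb P(f(x_{\bar\zeta})>h)\le Ch$.

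Third, $\mathbb P(y_{\bar\zeta}\notin\Omega)\to0$ by part (a), since $W\le Ch$ and $\Gamma$ has positive distance from $M\setminus\Omega$. Together these facts give $\mathbb P(\bar\zeta<\zeta)\to1$. ∎

## D Proof of Theorem 3

Counting the batches that contain one or two given indices gives

$$\mathcal D\Sigma=J^\top Z_B(J\Sigma J^\top)J,\qquad Z_B(R)=\frac{(1-\theta_B)R+\theta_B\operatorname{diag}R}{nB}.\tag{7}$$

The map $Z_B$ sends the positive semidefinite cone onto $\mathcal P_B$. For $B\ge2$, it is a linear bijection, and $Z=Z_B(R)$ satisfies $Z-\theta_B\operatorname{diag}Z=(1-\theta_B)R/(nB)$. For $B=1$, both sets consist of the nonnegative diagonal matrices.

**Part (a).** Let $F_k\in\mathrm{Sym}(N_y)$ now represent the $k$-th coordinate of $\mathcal T_y$. Apply Lemma 3 to $Q=\mathcal C^{-1}F_k$, which does not depend on $\eta$. This replaces $\eta_s\mathcal T(v_sv_s^\top)$ in (4) by $\eta_s^2\mathcal T(\mathcal C^{-1}\mathcal D(v_sv_s^\top))$. With $q_s=J(y_s)v_s$, equation (7) yields

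$$y_t=y_0+\sum_{s<t}L_{y_s}(Y_s)+O_1(\sqrt h),\qquad Y_s=\eta_s^2Z_B(q_sq_s^\top)\in\mathcal P_B.\tag{8}$$

By (3), $\sum\|Y_s\|\le C$ and $\sum\|Y_s\|^2\le Ch$.

Choose a smooth, compactly supported $\omega:M\to[0,1]$ equal to $1$ on $\Omega$. Put $z_0=y_0$, and obtain $z_{s+1}$ from $z_s$ by following the field $\omega(y)L_y(Y_s)$ for unit time. The cutoff only changes the speed, so $z_s\in\mathcal A_B(y_0)$. Gronwall's inequality and (8) give $y_t-z_t=O_1(\sqrt h)$, which proves (a). ∎

For part (b) we need to steer the normal component using the learning rate alone.

**Lemma 5.** *Let $y\in M$ and $0\ne v\in N_y$. The vectors $(I-\eta_kH_{\xi_k})\cdots(I-\eta_1H_{\xi_1})v$, over all finite sequences of batches and positive rates, are dense in $N_y$.*

*Proof.* Let $\mathcal S$ be the closure of the set of these products, as operators on $N_y$. It is a semigroup. Let $\lambda_1,\dots,\lambda_m$ be the distinct positive eigenvalues of one $H_\xi$, and consider

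$$p_\epsilon(\lambda)=\Big(1-\frac\lambda\epsilon\Big)\prod_{j=1}^m\Big(1-\frac\lambda{\lambda_j+\epsilon c_j}\Big).$$

For any real $c_j$ and small $\epsilon>0$, we have $p_\epsilon(H_\xi)\in\mathcal S$ and $p_\epsilon(0)=1$. As $\epsilon\to0$,

$$p_\epsilon(\lambda_j)\to-c_j\prod_{l\ne j}(1-\lambda_j/\lambda_l).$$

These limits can be prescribed freely, so $e^{sH_\xi}\in\mathcal S$ for all real $s$.

By the Lie product and commutator formulas, $\mathfrak g=\{G:e^{sG}\in\mathcal S\text{ for all }s\in\mathbb R\}$ is a Lie algebra. It contains each $H_\xi$, hence each $g_ig_i^\top$. Taking commutators, it contains $g_i\wedge g_k=g_ig_k^\top-g_kg_i^\top$ whenever $K_{ik}\ne0$.

Order the samples so that each $k>1$ has a neighbor $i<k$, and let $E_k=\operatorname{span}(g_1,\dots,g_k)$. Suppose that $\mathfrak{so}(E_{k-1})\subset\mathfrak g$. Let $w$ be the component of $g_k$ orthogonal to $E_{k-1}$. Then $g_i\wedge w\in\mathfrak g$. Commuting with $\mathfrak{so}(E_{k-1})$ gives $u\wedge w\in\mathfrak g$ for all $u\in E_{k-1}$. Thus $\mathfrak{so}(E_k)\subset\mathfrak g$.

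By induction, $\mathcal S$ contains all rotations of $N_y$. It also contains all positive dilations along $g_1$. Since $n\ge2$, these act transitively on $N_y\setminus\{0\}$. ∎

**Part (b).** Every element of $\mathcal P_B$ is a sum of matrices $Z_B(qq^\top)$. By the Lie–Trotter formula, after moving $z$ by less than $\gamma/2$, we may assume that $z=\Gamma(\bar\sigma)$, where

$$\Gamma'(\sigma)=L_{\Gamma(\sigma)}\big(Z_B(q(\sigma)q(\sigma)^\top)\big),\qquad\Gamma(0)=y_0,$$

and $q:[0,\bar\sigma]\to\mathbb R^n$ is piecewise constant. Let $\Omega$ be a compact neighborhood of this curve in $M$, and fix a small $\epsilon>0$.

*Attempts.* By Lemma 5 and compactness, there are $k$ and $\eta_a$ with the following property. Let $y\in\Omega$, let $v\in N_y$ satisfy $1\le|v|\le2$, and let $q$ be a value of $q(\cdot)$. Then some sequence of at most $k$ linearized steps, with rates in $(0,\eta_a)$, achieves $|J(y)v-q|<\epsilon/2$.

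With random batches and independent uniform rates in $(0,\eta_a)$, this event has positive probability. The probability is lower semicontinuous in $(y,v)$, so it is at least some $p>0$.

*The schedule.* We will choose a small rate $\eta_-\le\eta_c$, then a large rate $\Lambda\ge\eta_e$, and finally let an amplitude $\rho$ tend to zero. Take $\eta_+=\max(\Lambda,\eta_a,\eta_e+1)$. Run $m=\lfloor\bar\sigma/(\Lambda\rho)^2\rfloor$ cycles. Cycle $j$, with $\sigma_j=j(\Lambda\rho)^2$, has three stages.

1. **Reset.** Use $\eta_e$ while $|v|<\rho$. Then use $\eta_-$ while $|v|\ge2\rho$. This ends with $\rho\le|v|<2\rho$.
2. **Attempt.** Take up to $k$ steps with independent uniform rates in $(0,\eta_a)$. Go to stage 3 as soon as $|J(y)v/\rho-q(\sigma_j)|<\epsilon$. If this does not happen, return to stage 1.
3. **Kick.** Take one step with rate $\Lambda$.

After the last cycle, use $\eta_-$ forever. If $\bar\zeta$ occurs, freeze the rate. All estimates below are for times up to $\bar\zeta$.

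By Lemma 2, each attempt succeeds with conditional probability at least $p$ when $\rho$ is small. Almost surely $v$ never vanishes. For attempts this is Lemma 4(iii), and the other steps satisfy $|v'|\ge|v|/2$.

*Size of the loss.* Outside the stretches at rate $\eta_-$, every step begins and ends with $|v|\le C_1\rho$. Here $C_1$ may depend on $\epsilon$ and $\Lambda$. Choose $C_2$ so that $|v|\le2C_1\rho$ implies $f\le C_2\rho^2$, and define $\rho$ by $h=C_2\rho^2$. Then $|v_0|\le h<\rho$ for small $h$.

The expected number of attempts is at most $m/p=O(1/h)$. Each attempt, with its reset and possible kick, changes the rate a bounded number of times. The expected total variation is therefore $O(1/h)$. By Lemma 4(i), the probability that the loss exceeds $h$ is $O(h^{-1}e^{-c/(C_1\rho)})=o(1)$.

*The kicks dominate.* Call $\eta^2|v|^2$ the cost of a step. In the rest of the proof, $C$ does not depend on $\epsilon$, $\eta_-$, $\Lambda$ or $\bar\tau$.

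By Lemma 4, an attempt, an expanding stretch, and a contracting stretch that does not follow a kick each have expected cost at most $C_\epsilon\rho^2$. A contracting stretch after a kick has expected cost at most $C\eta_-\Lambda^2\rho^2$. So the expected total cost of all steps other than kicks is at most

$$C\Big(\frac{C_\epsilon}{p\Lambda^2}+\eta_-\Big)+o(1).$$

Choose $\eta_-$ and $\Lambda$ to make this at most $\epsilon^2$ for small $h$. With probability at least $1-\epsilon$, that cost is then at most $\epsilon$.

*Following the curve.* In (8), kick $j$ has

$$Y_s=(\Lambda\rho)^2\big[Z_B(q(\sigma_j)q(\sigma_j)^\top)+O(\epsilon)\big].$$

With probability at least $1-\epsilon-o(1)$, the other steps and the error term contribute at most $C\epsilon$ in total. Gronwall's inequality then gives $|y_t-\Gamma(\sigma_j)|\le C\epsilon$ throughout cycle $j$, and $|y_t-z|\le C\epsilon$ after the last cycle. In particular, $y_t$ stays in $\Omega$.

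Next apply Lemma 3 with $Q=I-P_y$, for which $\mathcal CQ=2H$. Outside a further event of probability $o(1)$,

$$\tau_t\le C\sum_{s<t}\eta_s^2|v_s|^2+1\le C_3,$$

where $C_3$ does not depend on $\bar\tau$. Take $\bar\tau=C_3+1$.

Thus $\bar\zeta=\infty$ with probability at least $1-\epsilon-o(1)$. On this event all cycles end almost surely. Indeed, expanding stretches end by Lemma 4(ii), contracting stretches end because $\tau_t$ is bounded, and the number of attempts is finite. The rate is eventually $\eta_-$, so $\sum|v_t|^2<\infty$. By Lemma 2, $x_t$ converges to a point of $M$ within $C\epsilon$ of $z$. Taking $\epsilon$ small compared with $\gamma$ completes the proof. ∎

## E Proofs of the Propositions

**Proposition 1.** The cones are nested because $\theta_B$ decreases with $B$. The matrix $I+t(e_1e_2^\top+e_2e_1^\top)$ lies in $\mathcal P_B$ exactly when $|t|\le1-\theta_B$, so the inclusions are strict. If $\mathcal T_y$ is injective, so is $L_y$, and the images are strictly nested. Also $V_B(y)\ne0$.

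Suppose that $V_B(y)$ and $V_{B'}(y)$ are parallel, with $B\ne B'$. By injectivity and the normalization, the two batch sizes have the same $\Sigma_*$. Put $R=J\Sigma_*J^\top\succ0$, and let $\eta,\eta'$ be the two thresholds. By (7), $\eta Z_B(R)=\eta'Z_{B'}(R)$. The diagonal entries give $\eta/B=\eta'/B'$. The other entries then show that $R$ is diagonal.

Multiply $\mathcal C\Sigma_*=\eta\mathcal D\Sigma_*$ by $J$ on the left and $J^\top$ on the right. This gives $KR+RK=(\eta/B)KRK$, that is,

$$RK^{-1}+K^{-1}R=(\eta/B)R .$$

Hence $(R_{ii}+R_{kk})(K^{-1})_{ik}=0$ for $i\ne k$. So $K$ is diagonal, which contradicts connectedness. ∎

**Proposition 2.** Expanding $r_i\nabla r_i$ at a minimum gives

$$\mathcal T_y(\Sigma)=-\frac1nP_y\sum_i\nabla^2r_i\,\Sigma g_i .$$

Each $\Sigma g_i$ is a combination of the $g_k$. So $\mathcal T_y$ is injective whenever the $n^2+n$ vectors $g_i$ and $\nabla^2r_i\,g_k$ are linearly independent.

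Each of these vectors is a concatenation over the neurons of one function of $(a,w)$. Put $t_i=w\cdot X_i$; these numbers range over all of $\mathbb R^n$. At $a=0$, the functions are $(\sigma(t_i),0)$ and $(0,\sigma'(t_i)\sigma(t_k)X_i)$. A linear relation among them gives

$$\sum_id_i\sigma(t_i)\equiv0,\qquad\sigma'(t_i)\sum_kc_{ik}\sigma(t_k)\equiv0\quad\text{for each }i.$$

Since $\sigma$ is analytic and nonconstant, all coefficients vanish.

The functions are thus independent, so some choice of at most $n^2+n$ neurons makes the vectors independent. Their Gram determinant is therefore a nonzero analytic function of the parameters. Each $K_{ik}$ is also a nonzero analytic function, as one sees at $a=0$. The product of these functions has the required property. ∎

**Proposition 3.** The spanning assumption gives $\operatorname{rank}X=n$. So $K=X\operatorname{diag}(u_j^2+w_j^2)X^\top$ is invertible with positive entries, and the minima are regular.

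We have $\beta_j=\alpha_j\sinh\psi_j$. For $\psi=\psi^0+X^\top\lambda$, the equation $X\beta=b$ is the critical-point equation of

$$\lambda\mapsto\sum_j\alpha_j\cosh(\psi_j^0+X^j\cdot\lambda)-b\cdot\lambda .$$

This function is coercive with positive definite Hessian. It has exactly one critical point, which is smooth in $(\alpha,\psi^0)$. This proves the claim about coordinates.

Suppose that a smooth function $\Phi$ satisfies $\nabla\Phi\cdot\nabla r_i\equiv0$ for all $i$. Then $\nabla\Phi$ is tangent to $M$. Expanding $\nabla\Phi\cdot\nabla f\equiv0$ to second order at $y$ gives $\nabla\Phi\cdot\mathcal T_y(\Sigma)=\frac12\operatorname{tr}(\nabla^2\Phi\;\mathcal C\Sigma)$. Hence

$$\nabla\Phi\cdot L_y(Z)=\tfrac12\operatorname{tr}(\nabla^2\Phi\,J^\top ZJ).$$

The columns of $J$ are $u_jX^j$ and $-w_jX^j$. For $\Phi=\log\alpha_j$, the right side is $-(X^j)^\top ZX^j$. For $\Phi=e\cdot\psi$ with $e\in\ker X$, it is zero.

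Each field $L(Z)$ is therefore constant in these coordinates. Since $\mathcal P_B$ is a convex cone, the formula for $\mathcal A_B(y_0)$ follows. The spanning assumption makes $Z\mapsto((X^j)^\top ZX^j)_j$ injective. Strict nesting and the dimensions are thus inherited from the cones $\mathcal P_B$, as is closedness among the minima with $u,w>0$. ∎

*The closedness asserted in Proposition 3 must be read in this narrower sense.* It holds within the part of $M$ where $u,w>0$. Limit points with some $\alpha_j=0$ are not excluded. This suffices for the conclusion of Section 4.2, because every point of $\mathcal A_{B+1}(y_0)\setminus\mathcal A_B(y_0)$ has $u,w>0$ and hence positive distance from $\mathcal A_B(y_0)$.
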